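\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
{\bf\Large Attaining the One-Sided Detection Boundary of the Best\\ Symmetric Monotone Test under Joint Normality\\[3pt] and Unknown Nonnegative Correlation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Both the best rule for combining dependent $p$-values and its critical value depend on the correlation of the test statistics. We construct one global test from a single vector of $n$ standardized, jointly normal statistics. Its size tends to zero uniformly over all correlation matrices. Suppose that the correlations and the means are nonnegative, and that some symmetric monotone test, which may be chosen with full knowledge of both, has asymptotic power above its size. We prove that our test then has power tending to one once each nonzero mean is increased by $\epsilon\sqrt{\ln n}$, for any $\epsilon>0$. It thus attains the sparse detection boundary of the best such test at every nonnegative correlation matrix. The test calibrates the right tail of the data by the left tail. The guarantees are asymptotic.\\
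\textit{key words}: Combination of $p$-values, Detection boundary, Higher criticism, Jointly normal test statistics, Unknown correlation.
\end{abstract}

\section{Introduction}\label{section:intro}
Many procedures are available for combining a large number of tests into one. They include Bonferroni's correction, the rules of Fisher, Stouffer and Simes, higher criticism \citep{dj04}, and the harmonic mean and Cauchy combinations \citep{wilson19,liu20}. Their ranking depends on the correlation. Under independence, higher criticism detects moderately sparse signals that Bonferroni's correction misses, while under strong dependence it can be the weaker of the two \citep{hj08}. Their critical values depend on the correlation as well. The versions of higher criticism in \cite{hj10} and \cite{barnett17} need the correlation matrix or an estimate of it. Size bounds that hold for every normal correlation are known for the maximum and Simes tests \citep{jkw26,wei26}, but \cite{jkw26} set higher criticism aside as hard to analyze in that generality.

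\cite{hr26} point out that a single vector of statistics can supply the missing information. For exchangeable normal statistics, they estimate the common correlation from the sample variance, as in \cite{hartung99} and \cite{fp12}, and insert it into the maximum test of \cite{gupta73}. \cite{ota26} studies a similar plug-in for the Cauchy combination. Each of these methods calibrates one statistic in a model with one unknown parameter.

This paper asks how much of the value of knowing the correlation can be recovered from one vector when neither the model nor the statistic is fixed. The benchmark is an oracle who knows the correlation matrix and the alternative, selects any permutation-invariant monotone test, and uses its exact critical value. For nonnegative correlations and nonnegative means, we show that a single test detects everything this oracle can detect, at the price of adding $\epsilon\sqrt{\ln n}$ to the nonzero means. Sparse detection boundaries are measured in multiples of $\sqrt{\ln n}$, so the price does not move them. We impose no exchangeability, stationarity, factor structure or eigenvalue condition. The size guarantee also allows negative correlations.

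The test compares the right tail of the data with the left tail, which positive signals hardly affect. Symmetry has been used for sparse detection with independent observations by \cite{acw17}, and for false discovery rate control by \cite{bc15}. There the signs can be flipped one at a time. Under unknown correlation only the flip of the whole vector is available, and a randomization test based on it has level $1/2$. We prove a dimension-free concentration inequality for Gaussian polynomials which makes this one flip sufficient. The comparison with the oracle comes from a coupling: signals that our test misses are dominated by an undetectable upward movement of the noise.

Section \ref{section:method} defines the test and states its size and power guarantees. Section \ref{section:power} gives a criterion for detectability and evaluates it in the exchangeable model. Section \ref{section:conclusion} discusses limitations, and Appendix \ref{app} contains the proofs.

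\section{Method}\label{section:method}
We observe $X=\mu+Z\in\R^n$, where $Z\sim N(0,\Sigma)$ and $\Sigma=(\rho_{ij})$ is an unknown, possibly singular, correlation matrix. The hypotheses are
$$H_0:\mu=0\hspace{2.5cm}H_a:\mu_i\geq0\text{ for all }i,\ \ \mu\neq0.$$
Let $S=\{i:\mu_i\neq0\}$ and $L=\ln n$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. Both $\mu$ and $\Sigma$ may change arbitrarily with $n$.

For $t\geq0$, $s>0$ and a standard normal variable $\xi$, define
$$T_{t,s}(X)=\sum_{i=1}^nf_{t,s}(X_i),\qquad f_{t,s}(x)=E\left(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi-t\right)_+.$$
This is a smoothed total excess over $t$. In closed form, $f_{t,s}(x)=\varsigma\{\phi(y)+y\Phi(y)\}$ with $\varsigma=\sqrt{1-e^{-2s}}$ and $y=(e^{-s}x-t)/\varsigma$. Take $n\geq16$ and $\tau=(\ln L)^{-1/8}$. The \emph{reflection test} rejects $H_0$ when
\begin{equation}\label{ref}\tag{REF}
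T_{t,\tau}(X)-T_{t,\tau}(-X)>n^{\tau}\left\{\left|T_{t,2\tau}(-X)-T_{t,\tau}(-X)\right|+\frac1n\right\}
\end{equation}
for some $t\in[0,3\sqrt L]$ that is an integer multiple of $\tau\sqrt L$.

The left side measures the asymmetry of the two tails. On the right, the change caused by further smoothing of the left tail serves as a standard error. It is a single random number, so we must show that its order of magnitude is nearly deterministic. Theorem \ref{thm1} provides this.

\begin{theorem}\label{thm1}
Let $G$ be a standard normal vector of any dimension and $p$ a real polynomial of degree at most $k$, where $k\geq2$. If $E[p(G)^2]\leq q!$ for an integer $q\geq1$, then there is a number $c_p$ with
$$E\left|\ln\{1+p(G)^2\}-c_p\right|\leq200\sqrt{kq}.$$
\end{theorem}

The inequalities of \cite{cw01} and \cite{nsv03} bound the fluctuation of $\ln|p(G)|$ by a multiple of $k$. For degrees of order $\ln n$, this determines $|p(G)|$ only up to a power of $n$. If the second moment is also polynomial in $n$, Theorem \ref{thm1} determines $1+|p(G)|$ up to a factor $n^{o(1)}$. This is enough to control the size.

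\begin{theorem}\label{thm2}
As $n\to\infty$,
$$\sup_{\Sigma}P_{0,\Sigma}(\text{\ref{ref} rejects})=O(\tau^{3/2})\longrightarrow0,$$
where the supremum is over all $n\times n$ correlation matrices.
\end{theorem}

We now describe the oracle. A \emph{combination test} is a Borel function $\psi:\R^n\to[0,1]$, giving the probability of rejection, that is invariant under permutations of the coordinates and nondecreasing in each of them. Applied to one-sided $p$-values with equal weights, the Bonferroni, Fisher, Stouffer, Simes, harmonic mean and Cauchy rules are combination tests, whatever critical values are used. So is every test that rejects when some order statistic exceeds its own cutoff. This covers the higher criticism of \cite{dj04} and the order-statistic tests based on \cite{gupta73}.

\begin{assumption}\label{assumption}
All correlations $\rho_{ij}$ and all means $\mu_i$ are nonnegative.
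\end{assumption}

We call $\mu'$ an \emph{$\epsilon$-increase} of $\mu$ if $\mu'_i\geq\mu_i+\epsilon\sqrt L$ for $i\in S$ and $\mu_i'=0$ otherwise. Theorem \ref{thm3} is our main result.

\begin{theorem}\label{thm3}
Let $(\mu,\Sigma)$ be any sequence satisfying Assumption \ref{assumption}. Suppose that some combination tests $\psi_n$, which may depend on $\mu$ and $\Sigma$, satisfy
$$\liminf_{n\to\infty}\left\{E_{\mu,\Sigma}[\psi_n(X)]-E_{0,\Sigma}[\psi_n(X)]\right\}>0.$$
Then, for every fixed $\epsilon>0$ and every sequence of $\epsilon$-increases $\mu'$ of $\mu$,
$$P_{\mu',\Sigma}(\text{\ref{ref} rejects})\xrightarrow[n\to\infty]{}1.$$
\end{theorem}

The signals may have any number, positions and sizes. The oracle needs only nontrivial power, whereas the conclusion for \ref{ref} is that both error probabilities vanish.

\section{Power Studies}\label{section:power}
Theorem \ref{thm3} follows from a description of what combination tests can detect. Define
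$$M(t)=\#\{i\in S:Z_i+\mu_i>t\},\qquad B(t)=\Big\{\sum_{i,j}\rho_{ij}\,I(Z_i>t,\,Z_j>t)\Big\}^{1/2},$$
and let $m(t)$ and $b(t)$ be their smallest medians. The first quantity counts the signals above $t$. The second is the level of the noise at $t$. It is the square root of the number of exceedances under independence, and the number itself under perfect correlation.

For $0<\delta\leq1/12$, put $d=\delta\sqrt L$ and $\gamma=\delta^3/1200$. We say that $\mu$ is \emph{$\delta$-visible} if
\begin{equation}\label{visible}
m(u-2d)>n^{\gamma}\,b(u+2d)\quad\text{for some }u\in\{0,d,2d,\ldots,\lceil2/\delta\rceil d\}.
\end{equation}

\begin{theorem}\label{thm4}
Fix $0<\delta\leq1/12$. The following hold as $n\to\infty$, uniformly over $(\mu,\Sigma)$ satisfying Assumption \ref{assumption}.
\begin{enumerate}
\item[(a)] If $\mu$ is not $\delta$-visible, then $E_{\mu,\Sigma}[\psi(X)]\leq E_{0,\Sigma}[\psi(X)]+o(1)$, uniformly over combination tests $\psi$.
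\item[(b)] If $\mu$ is $\delta$-visible, then $P_{\mu',\Sigma}(\text{\ref{ref} rejects})=1-o(1)$, uniformly over $12\delta$-increases $\mu'$ of $\mu$.
\end{enumerate}
\end{theorem}

A detection boundary can therefore be computed from two medians. We carry this out for the exchangeable model of \cite{hr26}, allowing the common correlation to decrease with $n$. For $1/2<\beta<1$ and $0\leq\kappa\leq1$, let
$$r^*(\beta,\kappa)=\begin{cases}\left(\sqrt{1-\kappa}-\sqrt{1-\beta-\kappa/2}\right)^2,&1/2<\beta\leq(3-\kappa)/4,\\ \beta-1/2,&(3-\kappa)/4<\beta\leq3/4,\\ \left(1-\sqrt{1-\beta}\right)^2,&3/4<\beta<1.\end{cases}$$

\begin{theorem}\label{thm5}
Let all off-diagonal entries of $\Sigma$ equal $\rho_n\geq0$, where $\rho_n\to\rho<1$ and $\ln(\rho_n+1/n)/L\to-\kappa$. Let $\mu$ have $\lceil n^{1-\beta}\rceil$ entries equal to $\sqrt{2r(1-\rho)L}$ and the rest zero, with $r>0$ and $1/2<\beta<1$ fixed. If $r<r^*(\beta,\kappa)$, then power minus size tends to zero for every sequence of combination tests. If $r>r^*(\beta,\kappa)$, the power of \ref{ref} tends to one.
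\end{theorem}

A fixed correlation $\rho>0$ corresponds to $\kappa=0$, and then $r^*=(1-\sqrt{1-\beta})^2$. This is the point at which the largest signal overtakes the largest null statistic. No combination test therefore has a better boundary than the maximum test with known $\rho$, which supports the choice of statistic in \cite{hr26}. When $\kappa>0$ and $\beta<3/4$, the boundary of \ref{ref} is strictly lower than that of the maximum test. Independence corresponds to $\kappa=1$ and gives the boundary of \cite{ingster97} and \cite{dj04}, which no test can improve. The reflection test reaches it while remaining asymptotically valid for every correlation matrix.

\section{Conclusion}\label{section:conclusion}
For one-sided sparse detection with nonnegatively correlated normal statistics, one observed vector suffices to reach the boundary of the best combination test with known correlation. Neither the correlation matrix nor the best combining rule has to be identified.

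The result has several limits. The sequence $\tau$ decreases extremely slowly, and we make no claim that \ref{ref} performs well at practical sample sizes. The increase $\epsilon\sqrt{\ln n}$ makes the comparison uninformative for dense alternatives with small means. The oracle is restricted to symmetric monotone tests, and tests that subtract a common factor or whiten the data can do better when the structure is known \citep{hj10,kg23}. We also make no comparison with the oracle under negative correlations, where $\sum_iZ_i$ may vanish identically and the oracle's Stouffer test then detects any positive mean. A practical calibration of \ref{ref}, and a counterpart for signals of both signs, are natural next steps.

\appendix
\section{Proofs}\label{app}
Write $Z_i=\ip{a_i}{G}$, where $G$ is standard normal and the unit vectors $a_i$ satisfy $\ip{a_i}{a_j}=\rho_{ij}$. Let
$$P_sF(g)=E\big[F(e^{-s}g+\sqrt{1-e^{-2s}}\,G)\big]$$
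be the Ornstein--Uhlenbeck semigroup. It multiplies the Hermite component of degree $j$ by $e^{-js}$. Since the $a_i$ are unit vectors,
\begin{equation}\label{ou}
T_{t,s}(\pm Z)=P_sH_t(\pm G),\qquad H_t(g)=\sum_i(\ip{a_i}{g}-t)_+ .
\end{equation}
Note that $E[H_t(G)^2]\leq n^2$ for $t\geq0$. We use four standard results.
\begin{enumerate}
\item \emph{Isoperimetry} \citep{borell75}. If $P(G\in A)\geq\Phi(x)$, then $G$ lies within distance $y$ of a point of $A$ with probability at least $\Phi(x+y)$.
\item \emph{Poincar\'e's inequality.} $\Var F(G)\leq E|\nabla F(G)|^2$.
\item \emph{Log-concavity} \citep{prekopa73}. If $F$ is convex, then $y\mapsto P(F(G)\leq y)$ is log-concave.
\item \emph{Gaussian H\"older inequality} \citep[Theorem 1(i)]{cdp15}. If a centered normal vector $Y$ has unit variances and its covariance matrix has eigenvalues at most $\Lambda$, then $E\prod_ih_i(Y_i)\leq\prod_i\{E\,h_i(Y_i)^\Lambda\}^{1/\Lambda}$ for all measurable $h_i\geq0$.
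\end{enumerate}
Outside Theorem \ref{thm1}, $n$ is taken sufficiently large. The letter $C$ denotes constants that depend at most on $\delta$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $\mu$ and $\Sigma$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Studying a polynomial in a small random neighborhood is an idea from the work on polynomial threshold functions; see \cite{ostk21}. Let $W$ be a standard Brownian motion and put
$$Q_s(y)=1+E[p(y+\sqrt s\,G)^2],\qquad\Gamma_s=|\nabla\ln Q_s(W_{1-s})|,\qquad0\leq s\leq1/k.$$
We bound $\Gamma_s$, for $s>0$, in two ways.

The first bound combines the random rotation used by \cite{kane14} with the classical proof of Kolmogorov's weak-type inequality. For an independent copy $G'$ of $G$, the function
$$R(\theta)=Q_s\big(\sqrt{1-s}\,(G\cos\theta+G'\sin\theta)\big)$$
is a positive trigonometric polynomial of degree at most $2k$. By the Fej\'er--Riesz theorem it is a constant times $\prod_{j=1}^D|1-z_je^{\mathrm{i}\theta}|^2$, with $|z_j|<1$ and $D\leq2k$. Hence $(\ln R)'(\theta)=2\operatorname{Im}F(e^{\mathrm{i}\theta})$, where $F(\zeta)=\sum_j(1-z_j\zeta)^{-1}$ has nonnegative real part on the closed unit disc. For $y>0$, the harmonic function
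$$1+\operatorname{Re}\frac{F-y}{F+y}=1+\frac{|F|^2-y^2}{|F+y|^2}$$
is nonnegative, is at least $1$ where $|F|\geq y$, and equals $2D/(D+y)$ at the origin. By the mean value property, $|(\ln R)'|>x$ on a fraction at most $8k/x$ of the circle. For each $\theta$, $(\ln R)'(\theta)$ has the law of $\sqrt{1-s}\,\Gamma_s\xi$, with $\xi$ an independent standard normal variable. Since $s\leq1/2$,
\begin{equation}\label{weak}
P(\Gamma_s>x)\leq\frac{8\sqrt2\,k}{x\,P(|\xi|>1)}\leq\frac{36k}{x}.
\end{equation}

For the second bound, fix $W_{1-s}=y$ and let $e_j$ be the squared $L^2$ norm of the Hermite component of degree $j$ of $g\mapsto p(y+\sqrt s\,g)$. Then $Q_s(y)=1+\sum_je_j$ and $sE|\nabla p(y+\sqrt s\,G)|^2=\sum_jje_j$. The Cauchy--Schwarz inequality gives
$$\Gamma_s^2\leq\frac{4\sum_jje_j}{s\,Q_s(y)}\leq\frac{4q}{s}+\frac4s\sum_{j>q}je_j.$$
Let $\pi_i$ be the squared norm of the component of degree $i$ of $p$. For $0\leq x\leq1$,
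$$\sum_jx^jE[e_j]=\sum_{i\leq k}\pi_i(1-s+sx)^i,$$
because both sides equal the expected product of the values of $p$ at two standard normal vectors with correlation $1-s+sx$. Differentiating $q+1$ times at $x=1$,
$$E\sum_{j>q}je_j\leq\frac1{q!}\sum_jj(j-1)\cdots(j-q)E[e_j]\leq\frac{(ks)^{q+1}}{q!}E[p(G)^2]\leq ks.$$
Together with \eqref{weak}, this yields
$$E[\Gamma_s^2]\leq E[\min(\Gamma_s^2,4q/s)]+4k\leq\min\big(4q/s,\,144k\sqrt{q/s}\big)+4k.$$
In particular, $\mathcal I=\int_0^{1/k}E[\Gamma_s^2]\,ds\leq292\sqrt{kq}$.

The process $Q_{1-t}(W_t)$ is a martingale ending at $1+p(W_1)^2$. Put $Y=\ln Q_{1/k}(W_{1-1/k})$. By It\^o's formula, $\ln\{1+p(W_1)^2\}-Y$ is a stochastic integral of variance $\mathcal I$ minus $\frac12\int_0^{1/k}\Gamma_s^2\,ds$. Its expected absolute value is at most $\sqrt{\mathcal I}+\mathcal I/2$. By Poincar\'e's inequality, $\Var Y\leq E[\Gamma_{1/k}^2]\leq8kq$. Taking $c_p=E[Y]$ gives the bound $\sqrt{\mathcal I}+\mathcal I/2+\sqrt{8kq}\leq200\sqrt{kq}$.
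\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix $t$ and let $T=P_\tau H_t$. This function is convex, real analytic and nonconstant, so $T(G)$ has no atoms. Choose $y_0$ and $v>0$ with
$$P(T(G)\leq y_0)=1/2,\qquad P(T(G)\leq y_0-v)=1/4.$$
Put $F_1=T-y_0$ and $F_2=P_\tau T-T$. Then $P(|F_1(G)|\leq v)\geq1/4$. We claim that
\begin{equation}\label{pz}
P\big(F_2(G)\geq\tau v/16\big)\geq\tau^2/C.
\end{equation}

The claim uses the light lower tail of a convex function, as in \cite{pv18}. Let $D=(y_0-T)_+$ and $\nu^2=E[D^2]\geq v^2/4$, with all functions evaluated at $G$. Log-concavity gives $P(D\geq xv)\leq2^{-1-x}$ for $x\geq1$, so $E[D^4]\leq C\nu^4$. Since $P(D>0)=1/2$, we have $\Var D\geq\nu^2/2$, and the Hermite expansion gives
$$E[D(D-P_\tau D)]\geq(1-e^{-\tau})\Var D\geq\tau\nu^2/4.$$
Let $A=\{D>0,\ D-P_\tau D\geq\tau\nu/8\}$. The complement of $A$ contributes at most $\tau\nu^2/8$ to this expectation, and on $A$ the integrand is at most $D^2$. Thus $\{E[D^4]P(A)\}^{1/2}\geq\tau\nu^2/8$, that is, $P(A)\geq\tau^2/C$. On $A$ we have $T=y_0-D$, while $P_\tau T\geq y_0-P_\tau D$ everywhere. Hence $F_2\geq\tau\nu/8$ on $A$, which proves \eqref{pz}.

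Markov's inequality gives $0\leq y_0\leq2n$. Each $F_j$ is therefore $P_\tau$ applied to a function of $L^2$ norm at most $3n$. Let $p_j$ be the projection of $nF_j$ on the polynomials of degree at most $k=\lceil3L/\tau\rceil$. Then $nF_j-p_j$ has $L^2$ norm at most $3/n$, and $E[p_j^2]\leq9n^4\leq q!$ for an integer $q\leq CL/\ln L=CL\tau^8$. The function $\ln(1+|x|)$ is $1$-Lipschitz and differs from $\frac12\ln(1+x^2)$ by at most $1$. Theorem \ref{thm1} now supplies constants $c_j>0$ with
$$E\big|\ln(|F_j|+1/n)-\ln c_j\big|\leq CL\tau^{7/2}.$$
Outside an event of probability $C\tau^{5/2}$, it follows that $|F_j|+1/n$ lies between $c_jn^{-\tau/8}$ and $c_jn^{\tau/8}$.

This exceptional probability is smaller than both $1/4$ and the right side of \eqref{pz}. Consequently $c_1\leq n^{\tau/8}(v+1/n)$ and $c_2\geq n^{-\tau/8}\tau(v+1/n)/16$. Since $-G$ has the law of $G$, with probability $1-O(\tau^{5/2})$ we obtain
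$$T(G)-T(-G)\leq2n^{\tau/4}(v+1/n)\leq\frac{32}{\tau}\,n^{\tau/2}\{|F_2(-G)|+1/n\}.$$
As $32/\tau\leq n^{\tau/2}$, \eqref{ou} shows that \ref{ref} does not reject at this $t$. A union bound over the $O(1/\tau)$ thresholds completes the proof.
\end{proof}

Assumption \ref{assumption} is in force from here on. For a set of indices $A$, write $\|A\|=|\sum_{i\in A}a_i|$, so that $B(t)=\|\{i:Z_i>t\}\|$. Nonnegative correlations make $\|A\|$ nondecreasing under inclusion, with $1\leq\|A\|\leq n$ for nonempty $A$. In particular, $b$ is nonincreasing and takes values in $\{0\}\cup[1,n]$. Let $N^{\pm}(t)=\#\{i\in S:\pm Z_i>t\}$.

\begin{lemma}\label{lemma1}
(a) Let $Y$ be one of $B,M,N^+,N^-$, and let $y(t)$ be the smallest median of $Y(t)$. For $x>0$,
$$P\{Y(t+x)\leq y(t)\leq Y(t-x)\}\geq1-2\bar\Phi(x).$$
Moreover, $P\{N^-(t+x)\leq N^+(t-x)\}\geq1-2\bar\Phi(x)$.

(b) For $u,x\geq0$, with the convention $0/0=0$, we have $E[N^+(u+x)/N^+(u)]\leq e^{-x^2/2}$.
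\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma1}]
Moving $G$ by at most $x$ moves every $Z_i$ by at most $x$. Apply isoperimetry to the events $\{Y(t)\leq y(t)\}$ and $\{Y(t)\geq y(t)\}$. Each inequality in the display then fails with probability at most $\bar\Phi(x)$. Since $N^+(t)$ and $N^-(t)$ have the same law, (a) follows.

Part (b) is the positive regression argument of \cite{by01}. Condition on $(Z_j-\rho_{ij}Z_i)_j$, which is independent of $Z_i$. On $\{Z_i>u\}$, the variable $1/N^+(u)$ is then nonincreasing in $Z_i$. For $i\in S$ this gives
$$E\left[\frac{I(Z_i>u+x)}{N^+(u)}\right]\leq\frac{\bar\Phi(u+x)}{\bar\Phi(u)}E\left[\frac{I(Z_i>u)}{N^+(u)}\right].$$
Sum over $i\in S$ and use $\bar\Phi(u+x)\leq e^{-x^2/2}\bar\Phi(u)$.
\end{proof}

The next lemma is the coupling behind the lower bound.

\begin{lemma}\label{lemma2}
Fix $0<\delta\leq1/12$. One can construct $Z\sim N(0,\Sigma)$ together with a random vector $V\in[0,\infty)^n$ such that the laws of $Z+V$ and $Z$ are at total variation distance $o(1)$ and, with probability $1-o(1)$,
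\begin{equation}\label{cover}
\#\{i:Z_i\leq t<Z_i+V_i\}\geq n^{\gamma}\,b(|t|+d)\qquad\text{for all }t\in\R.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma2}]
Set
$$z=\ln L,\quad\sigma=\sqrt{\delta/3},\quad\lambda=\sqrt{1-\sigma^2},\quad c=\sigma\delta/2,\quad J=\lfloor n^{c^2/16}\rfloor,\quad Q=\lceil32/c^2\rceil.$$
Thus $\gamma=c^2/100$. Take independent standard normal vectors $G_0,G_1',\ldots,G_J',G''$, and define $Z$ from $G=\lambda G_0+\sigma G''$. Let $\mathcal F$ be generated by all these vectors except $G''$.

For an integer $\ell$, put $b_\ell=b(|\ell|+d-1)$. If $|t-\ell|\leq1/2$, then $b(|t|+d)\leq b_\ell$. Only levels $\ell$ with $b_\ell\geq1$ matter, and they satisfy $|\ell|\leq2\sqrt L$. We treat one such level in Steps 1--5, with failure probability $O(1/L)$.

\emph{Step 1: a window above the level.}
With probability at least $1/3$, both $B(|\ell|+d-1)\geq b_\ell$ and $\max_iZ_i\leq2\sqrt L$. Cover $(|\ell|+d-1,2\sqrt L]$ by at most $2\sqrt L$ consecutive unit intervals. By the triangle inequality and the pigeonhole principle, there is a nonrandom $u\in[|\ell|+d-1,2\sqrt L]$ with
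$$P\left(\|\{i:u<Z_i\leq u+1\}\|\geq\frac{b_\ell}{2\sqrt L}\right)\geq\frac1{6\sqrt L}.$$
Let $A(g)=\{i:|\ip{a_i}{g}-u|\leq z\}$. Isoperimetry with radius $z-1$ gives
\begin{equation}\label{window}
P\left(\|A(G)\|<\frac{b_\ell}{2\sqrt L}\right)\leq\bar\Phi(z/2)=o(1/L).
\end{equation}

\emph{Step 2: many copies of the window.}
Put $\eta=\ell/(\lambda u)$. Since $|\ell|/u\leq1-\delta/3=\lambda^2$, we have $|\eta|\leq\lambda$. For $j\leq J$ define
$$G_j=\eta G_0+\sqrt{1-\eta^2}\,G_j',\qquad A_j=\{i\in A(G_j):|\ip{a_i}{G_0}-\eta u|\leq2z\}.$$
Given $G_j$, the variable $\ip{a_i}{G_0}$ is normal with mean $\eta\ip{a_i}{G_j}$ and variance at most $1$. Each member of $A(G_j)$ is therefore left out of $A_j$ with conditional probability at most $2\bar\Phi(z)$. The projections of the $a_i$ on the direction of $\sum_{i\in A(G_j)}a_i$ are nonnegative. Markov's inequality, applied to the sum of the omitted projections, shows that $\|A_j\|\geq\|A(G_j)\|/2$ except with probability $4\bar\Phi(z)$.

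By \eqref{window} and Markov's inequality again, except with probability $o(1/L)$, at least $J/2$ of the sets satisfy
$$\|A_j\|\geq b_*:=\max\{1,\,b_\ell/(4\sqrt L)\}.$$
Replace each of these by a minimal subset with the same property, so that $b_*\leq\|A_j\|\leq2b_*$. Replace the other sets by the empty set, and let $U=\bigcup_jA_j$.

\emph{Step 3: the copies are separated.}
For $i\in A_j$ we have $\sqrt{1-\eta^2}\,\ip{a_i}{G_j'}\geq(1-\eta^2)u-3z$, and hence $\ip{a_i}{G_j'}\geq c\sqrt L$. Except with probability $O(1/n)$, the following two statements hold.
\begin{enumerate}
\item[(i)] $|\ip{a_i-a_{i'}}{G_j'}|\leq3\sqrt L\,|a_i-a_{i'}|$ for all $i,i',j$.
\item[(ii)] For every $i$, at most $Q$ indices $j$ satisfy $\ip{a_i}{G_j'}\geq c\sqrt L/2$.
\end{enumerate}
Indeed, their failure probabilities are at most $2n^{3}n^{-9/2}$ and $n(Jn^{-c^2/8})^Q\leq1/n$.

Call $i$ and $i'$ \emph{close} if $|a_i-a_{i'}|\leq c/6$. By (i) and (ii), any $i$ is close to members of at most $Q$ of the sets $A_j$. In particular it belongs to at most $Q$ of them, so
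$$\|U\|^2\geq Q^{-1}\sum_j\|A_j\|^2\geq Jb_*^2/(2Q).$$
Close indices have correlation at least $1/2$. The number of members of $A_j$ close to $i$ is thus at most $2\sum_{i'\in A_j}\rho_{ii'}\leq2\|A_j\|\leq4b_*$. Every $i$ is therefore close to at most $4Qb_*$ members of $U$.

Let $v_\ell=\sum_{i\in U}a_i/\|U\|$. This is a unit vector with $\ip{a_i}{v_\ell}\geq0$ for all $i$. For $i\in U$ these numbers lie in $[1/n,1]$ and sum to $\|U\|$. Sorting them into at most $2L$ dyadic classes, we find $w\in[1/(2n),1]$ and a set $U'\subset U$ of size $k$ such that
$$w\leq\ip{a_i}{v_\ell}\leq2w\quad(i\in U'),\qquad kw\geq\|U\|/(4L).$$
Since $3\gamma<c^2/32$, we have $k\geq kw\geq n^{3\gamma}b_*\geq n^{2\gamma}b_\ell$. It follows that the proportion of close ordered pairs in $U'$ is at most $n^{-2\gamma}$. Also, the largest eigenvalue $\Lambda$ of $(\rho_{ii'})_{i,i'\in U'}$ is at most the largest row sum, so
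\begin{equation}\label{eigen}
\Lambda\leq2w\|U\|\leq8Lkw^2.
\end{equation}

All these choices can be made $\mathcal F$-measurable. Condition on $\mathcal F$. The variables $Z_i$, $i\in U'$, are normal with variance $\sigma^2$, correlations $\rho_{ii'}$, and means within $2z$ of $\lambda\eta u=\ell$. Put $\omega=w/L$. We show that, except with probability $O(1/L)$,
\begin{equation}\label{local}
\#\{i\in U':t-\omega<Z_i\leq t\}\geq n^{-\gamma}kw\qquad\text{whenever }|t-\ell|\leq1/2.
\end{equation}

\emph{Step 4: proof of \eqref{local} when $w\leq e^{-z^3}$.}
Each interval in \eqref{local} contains one of the $O(nL)$ intervals $(j\omega/2,(j+1)\omega/2]\subset[\ell-2,\ell+2]$. Let $N$ count the $i\in U'$ with $Z_i$ in a given one of these. Then $E[N]\geq k\omega e^{-Cz^2}$. The Gaussian H\"older inequality gives
$$E[e^{-N/\Lambda}]\leq\exp\{-(1-e^{-1})E[N]/\Lambda\},$$
and so $P(N\leq E[N]/4)\leq\exp\{-E[N]/(3\Lambda)\}$. By \eqref{eigen},
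$$E[N]/\Lambda\geq e^{-Cz^2}/(8L^2w)\geq L^2.$$
A union bound proves \eqref{local}.

\emph{Step 5: proof of \eqref{local} when $w>e^{-z^3}$.}
Here we show that the empirical density is close to an entire function, which cannot be too small on any interval. Put $h=\omega/4\geq e^{-2z^3}$ and $K(x)=(1-|x|/h)_+$. The Fourier transform of $K$ satisfies $0\leq\widehat K\leq h$ and $\int\widehat K=2\pi$. Define
$$\chi(y)=\frac1k\sum_{i\in U'}e^{-\mathrm{i}yZ_i},\qquad F(x)=\frac1k\sum_{i\in U'}K(x-Z_i)=\frac1{2\pi}\int\widehat K(y)\chi(y)e^{\mathrm{i}xy}\,dy.$$
We have $E|\chi(y)|^2\leq k^{-2}\sum_{i,i'\in U'}\exp(-\sigma^2y^2|a_i-a_{i'}|^2/2)$. The bound on close pairs gives
$$E|\chi(y)|\leq n^{-\gamma}+e^{-c_1y^2},\qquad c_1=\sigma^2c^2/144.$$
Choose $y_1>0$ with $e^{-c_1y_1^2}=n^{-\gamma}$. Let $\Psi$ be the entire function obtained by restricting the integral for $F$ to $|y|\leq y_1$. Then
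$$E\sup_{x\in\R}|F(x)-\Psi(x)|\leq2n^{-\gamma},\qquad E\sup_{|\operatorname{Im}x|\leq10z}|\Psi(x)|\leq\frac h\pi\int e^{10z|y|-c_1y^2}dy\leq he^{Cz^2}.$$
Recall that $L=e^z$. By Markov's inequality, except with probability $O(1/L)$,
\begin{equation}\label{analytic}
\sup_{x\in\R}|F(x)-\Psi(x)|\leq Ln^{-\gamma},\qquad\sup_{|\operatorname{Im}x|\leq10z}|\Psi(x)|\leq\Theta:=he^{Cz^2},
\end{equation}
and at least half of the $Z_i$, $i\in U'$, lie within $3z$ of $\ell$. On this event the integral of $F$ over $[\ell-4z,\ell+4z]$ is at least $h/2$. Hence $|\Psi(x_0)|\geq h/(32z)$ at some point $x_0$ of that interval.

Now take any $t$ as in \eqref{local} and let $x_1=t-2h$. Consider
$$\zeta\mapsto\Psi\big(x_1+h(\zeta+\zeta^{-1})/2\big),\qquad1\leq|\zeta|\leq2R,\quad R=10z/h.$$
This function is holomorphic, and by \eqref{analytic} it is bounded by $\Theta$. Its maximum modulus on $|\zeta|=1$ is $\Theta_0=\max|\Psi|$ over the segment $[x_1-h,x_1+h]$. Since $|x_0-x_1|\leq5z$, it takes the value $\Psi(x_0)$ at a point with $1\leq|\zeta|\leq R$. Hadamard's three-circles theorem gives
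$$\frac{|\Psi(x_0)|}{\Theta}\leq\left(\frac{\Theta_0}{\Theta}\right)^{\ln2/\ln(2R)}.$$
The left side is at least $e^{-Cz^2}$, and $\ln(2R)\leq Cz^3$. Therefore $\Theta_0\geq e^{-Cz^5}=n^{-o(1)}$. By \eqref{analytic}, $F(x)\geq n^{-o(1)}$ for some $x\in[x_1-h,x_1+h]$. Only points in $(t-\omega,t)$ contribute to $F(x)$, and each contributes at most $1/k$. This proves \eqref{local}.

\emph{Step 6: the shift.}
Set $v_\ell=0$ if the construction in Steps 2 and 3 fails. Let $v=L^{-1}\sum_\ell v_\ell$ and $V_i=\ip{a_i}{v}\geq0$. The vector $v$ is $\mathcal F$-measurable and $|v|=O(L^{-1/2})$. Given $\mathcal F$, the laws of $G+v$ and $G$ are thus at total variation distance at most $|v|/\sigma=o(1)$, and the same holds for $Z+V$ and $Z$.

With probability $1-O(L^{-1/2})$ all levels succeed. At each level, $V_i\geq\omega$ for $i\in U'$. Every index counted in \eqref{local} therefore satisfies $Z_i\leq t<Z_i+V_i$. Since $kw\geq n^{2\gamma}b_\ell$, we obtain \eqref{cover}.
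\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(a)]
Take $(Z,V)$ from Lemma \ref{lemma2}. The grid in \eqref{visible} has a bounded number of points. By Lemma \ref{lemma1}(a), with probability $1-o(1)$ every grid point $u$ satisfies
$$N^-(u-d/2)\leq N^+(u-d)\leq M(u-d)\leq m(u-2d)\leq n^{\gamma}b(u+2d).$$
Work on this event and on \eqref{cover}. For real $t$, let $u$ be the largest grid point not exceeding $|t|$. The number of indices with $Z_i\leq t<Z_i+\mu_i$ is at most $M(u-d)$ if $t\geq0$, and at most $N^-(u-d/2)$ if $t<0$. In both cases it is at most $n^\gamma b(u+2d)$.

Next, $b(u+2d)\leq b(|t|+d)$. Indeed, either $|t|<u+d$, or $u$ is the last grid point and $b(u+2d)=0$. By \eqref{cover},
$$\#\{i:Z_i+\mu_i>t\}\leq\#\{i:Z_i+V_i>t\}\qquad\text{for all }t.$$
Each order statistic of $Z+\mu$ is thus at most the corresponding one of $Z+V$. Every combination test then has $\psi(Z+\mu)\leq\psi(Z+V)$. Taking expectations,
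$$E[\psi(Z+\mu)]\leq E[\psi(Z+V)]+o(1)\leq E[\psi(Z)]+o(1).$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(b)]
Let $u$ satisfy \eqref{visible}, and write $X=Z+\mu'$, $b_0=b(u+2d)$ and $M_0=M(u-3d)$. The probabilistic assertions below hold with probability $1-o(1)$. By Lemma \ref{lemma1}(a), $M_0\geq m(u-2d)>n^\gamma b_0$, and in particular $M_0\geq1$. Since $\tau\to0$ and $u+6d\leq3\sqrt L$, the test uses a threshold $t\in[u+5d,u+6d]$. Let $s$ denote either $\tau$ or $2\tau$, so that $1-e^{-2s}\leq4\tau$.

\emph{Signals in the right tail.}
The function $f_{t,\tau}$ is increasing, with derivative at least $1/4$ on $[t+d,\infty)$. Each index counted by $M_0$ has $X_i>t+3d$ and $X_i-Z_i\geq d$. As $d\geq4$,
\begin{equation}\label{right}
T_{t,\tau}(X)\geq T_{t,\tau}(Z)+M_0.
\end{equation}

\emph{Signals in the left tail.}
We have $f_{t,s}(x)\leq e^{-d^2/(8\tau)}\leq n^{-3}$ for $x\leq t-d$, and $f_{t,s}(x)\leq L$ for $x\leq2\sqrt L$. Also $\max_i|Z_i|\leq2\sqrt L$. By both parts of Lemma \ref{lemma1} and Markov's inequality,
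$$N^-(t-d)\leq N^+(u+d)\leq Ln^{-\delta^2/2}N^+(u)\leq Ln^{-\delta^2/2}M_0.$$
It follows that
\begin{equation}\label{left}
0\leq T_{t,s}(-Z)-T_{t,s}(-X)\leq\sum_{i\in S}f_{t,s}(-Z_i)\leq LN^-(t-d)+n^{-2}\leq n^{-\gamma}M_0.
\end{equation}

\emph{Noise.}
Define
$$\widetilde H(g)=\max\Big\{\sum_{i\in A}(\ip{a_i}{g}-t):\|A\|\leq b_0\Big\}.$$
This function is $b_0$-Lipschitz and satisfies $0\leq\widetilde H\leq H_t$. It equals $H_t$ on the set $\mathcal G$ of those $g$ for which $B(t)\leq b_0$. The set $\mathcal G$ contains every point within distance $d$ of a point of $\mathcal G_0=\{B(t-d)\leq b_0\}$, and $P(G\in\mathcal G_0)=1-o(1)$ by Lemma \ref{lemma1}(a).

By Markov's inequality, $P_sI_{\mathcal G_0}\geq1/2$ and $P_s(H_t^2)\leq n^4$ at both points $\pm G$. Applying isoperimetry to the normal vector in the definition of $P_s$ gives
$$P_sI_{\mathcal G^c}(\pm G)\leq\bar\Phi\big(d/\sqrt{4\tau}\big)\leq n^{-10}.$$
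The Cauchy--Schwarz inequality then yields $|P_sH_t(\pm G)-P_s\widetilde H(\pm G)|\leq n^{-3}$. For both values of $s$, the variable $P_s\widetilde H(\pm G)$ has mean $E[\widetilde H(G)]$ and, by Poincar\'e's inequality, variance at most $b_0^2$. By \eqref{ou} and Chebyshev's inequality,
\begin{equation}\label{noise}
\big|T_{t,s}(\pm Z)-E[\widetilde H(G)]\big|\leq Lb_0+n^{-3}\leq2Ln^{-\gamma}M_0.
\end{equation}

By \eqref{right}, \eqref{left} and \eqref{noise}, the left side of \ref{ref} is at least $M_0/2$. Its right side is at most $CLn^{\tau-\gamma}M_0=o(M_0)$. Hence the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take $\delta=\min(\epsilon,1)/12$. By Theorem \ref{thm4}(a), the hypothesis on $\psi_n$ forces $\mu$ to be $\delta$-visible for all large $n$. Theorem \ref{thm4}(b) gives the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
Write $Z_i=\sqrt{\rho_n}\,\xi_0+\sqrt{1-\rho_n}\,\xi_i$ with independent standard normal variables, and let $t=x\sqrt{2(1-\rho)L}$. Define
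$$g(x)=1-\beta-(x-\sqrt r)_+^2,\qquad h(x)=\max\left\{0,\ \frac{1-x^2}2,\ 1-x^2-\frac\kappa2\right\}.$$
Given $\xi_0$, the counts $M(t)$ and $N=\#\{i:Z_i>t\}$ are binomial. Their means are $n^{g(x)+o(1)}$ and, for $x>0$, $n^{1-x^2+o(1)}$. Also $B(t)^2=(1-\rho_n)N+\rho_nN^2$. Hence $b(t)=n^{h(x)+o(1)}$ for $0<x<1$, and $b(t)=0$ eventually for $x>1$. Likewise $m(t)\leq n^{g(x)+o(1)}$, with equality where $g(x)>0$, and $m(t)=0$ eventually where $g(x)<0$.

By continuity, $\mu$ is eventually $\delta$-visible for each small $\delta$ if $\max_{x\geq0}(g-h)>0$. If this maximum is negative, then $g<0$ on $[1,\infty)$, and for each small $\delta$ the vector $\mu$ is eventually not $\delta$-visible.

The function $g-h$ is nondecreasing on $[0,\sqrt{1-\kappa}]$ and nonincreasing on $[1,\infty)$. In between it equals $1/2-\beta+x^2/2-(x-\sqrt r)_+^2$. It is therefore largest at the point of $[\sqrt{1-\kappa},1]$ nearest to $2\sqrt r$. The maximum is nondecreasing in $r$, strictly so for $r<1$, and substitution shows that it vanishes at $r=r^*(\beta,\kappa)$.

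If $r<r^*$, apply Theorem \ref{thm4}(a), noting that monotonicity makes the power at least the size. If $r>r^*$, apply Theorem \ref{thm4}(b) to a signal strength $r_1\in(r^*,r)$, with $\delta$ so small that the given mean vector is a $12\delta$-increase of the one with strength $r_1$.
\end{proof}

\end{document}
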